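# What the Reduced Form Can Guarantee in Monotone Nonparametric IV Regression: Single Trees versus Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-Stage Machine Learning (Bruns-Smith, 2025) extracts instruments from a fitted reduced form. Its error matches the reduced-form error, provided that a high-level condition on the fitted model holds. We ask whether shape restrictions can replace this condition. Our model has a scalar treatment, a structural slope between two positive constants, and a first stage that is stochastically increasing in each instrument. For a single regression tree with independent or affiliated instruments, the guarantee survives. For tree ensembles, no estimator can deliver it. Take $d$ independent fair binary instruments, with $3\log n\le d\le e^{n^{1/4}}$, and a reduced form that is a convex combination of depth-$k$ trees, with $20k^2\le\log n$. We prove that the minimax projected error is of order $\sqrt k/\log n$. The lower bound holds even if the reduced form is known exactly. The matching estimator uses a spectral basis built from the fitted reduced form, and its analysis rests on a trace inequality for the hypercube with arbitrary edge weights.

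## 1 Introduction

Many applications of instrumental variables have several instruments, each of which moves the treatment in a known direction. Higher input costs raise prices, and a nearby college raises schooling. In the nonparametric instrumental variables (NPIV) model of Newey and Powell (2003), a researcher with such data must decide which functions of the instruments to use. The number of possible interactions grows exponentially, so the choice matters even with a few dozen instruments.

Bruns-Smith (2025) lets the outcome make this choice. His Two-Stage Machine Learning (2SML) estimator fits the reduced form $g_0(Z)=\mathbb E[Y|Z]$ with a tree ensemble and uses the individual trees as instruments. His Theorem 1 bounds the projected error by the reduced-form error plus the complexity of the learned basis, which for ensembles is nearly $n^{-1/2}$. This conclusion needs his Assumption 5, which requires the basis to work for the estimated structural function as well as for the true one. The assumption concerns the output of the algorithm, and is checked empirically.

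In this paper, we ask how much of the guarantee follows from restrictions on the population. Monotonicity is the natural candidate. Suppose that the structural function is strictly increasing and that each instrument shifts the treatment upward. Then effects cannot cancel, and any switch of one instrument that moves the treatment must also move the reduced form. One might therefore expect a good reduced-form predictor to contain all of the useful instruments.

Our main result is that this expectation fails for ensembles, whatever estimator is used. We construct monotone models whose reduced form is a known average of about $3\log n$ stumps, and in which every estimator has worst-case projected error at least of order $1/\log n$. The treatment takes three values and the measure of ill-posedness is $O(\log n)$. Even so, a simple treatment contrast has no uniformly consistent estimator. With trees of depth $k$, the lower bound becomes $\sqrt k/\log n$.

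This rate is sharp for independent fair binary instruments, in the range of $d$ and $k$ given in the abstract. We attain it with a two-stage estimator whose instruments are still learned from the reduced form alone. They are the low-frequency eigenfunctions of a graph Laplacian whose weights come from the fitted ensemble. The main technical step is to count these eigenfunctions without any dependence on $d$. The estimator establishes the statistical rate, and we make no claim that it is computationally efficient.

We also give two settings in which Assumption 5 can be removed from 2SML under our slope restriction. The first uses the leaves of a single tree, with a monotone first stage and independent or affiliated instruments. The second allows any predictor, at an extra cost of order $n^{-1/3}$, when the first stage is totally ordered as in Imbens and Angrist (1994).

Section 2 gives the model and reviews earlier work. Section 3 states the lower bound. Section 4 introduces the spectral basis, and Section 5 states the upper bounds. Section 6 concludes. The longer proofs are in the appendices.

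## 2 Problem Setup

We observe $n$ independent copies of $(Y,D,Z)$, with $|Y|\le1$, $D\in[0,1]$ and $Z\in\mathcal Z\subseteq\mathbb R^d$. There are no additional covariates. The structural function satisfies
$$Y=f_0(D)+\epsilon,\qquad \mathbb E[\epsilon|Z]=0 .$$
Fix a version of the law of $D$ given $Z$, and write $(\mathcal Tf)(z)=\mathbb E[f(D)|Z=z]$ and $g_0=\mathcal Tf_0$. The $L_2$ norms are $\|\cdot\|_Z$ and $\|\cdot\|_D$. We measure error in the projected, or weak, metric $\|\mathcal T(\hat f-f_0)\|_Z$. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.1 Shape Restrictions

Fix $\kappa\ge2$. Let $\mathcal F$ be the set of Lipschitz functions $f:[0,1]\to[-1,1]$ with $1/\kappa\le f'\le1$ almost everywhere.

**Assumption 1** (Monotone Response)**.** $f_0\in\mathcal F$.

**Assumption 2** (Monotone First Stage)**.** *If $z\le z'$ coordinatewise, then $\mathbb P(D>x|Z=z)\le\mathbb P(D>x|Z=z')$ for every $x$.*

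**Example** (Demand)**.** *Let $Y$ be minus the quantity sold, $D$ the price, and $Z$ a vector of cost shifters. Assumption 1 is a quantitative law of demand, and Assumption 2 says that higher costs raise prices. Jumps at known price points can be accommodated by replacing the price with a known increasing transformation that jumps there. Locally upward-sloping demand is excluded.*

The assumptions make the reduced form dominate every projected error.

**Lemma 1** (Domination)**.** *Let Assumption 1 hold, let $f\in\mathcal F$, and put $u=\mathcal T(f-f_0)$. If the law of $D$ at $z'$ stochastically dominates its law at $z$, then*
$$|u(z')-u(z)|\le\kappa\,\big(g_0(z')-g_0(z)\big).$$

*Proof.* Both functions $\kappa f_0\pm(f-f_0)$ are nondecreasing. Compare their conditional means at $z$ and $z'$. □

For binary instruments $z\in\{-1,1\}^d$, a *tree* is a decision tree with leaf values in $[-1,1]$ that queries no coordinate twice on a path. Let $\mathcal G_k$ be the convex hull of the trees of depth at most $k$. Let $\mathcal G_k^\uparrow$ be the convex hull of those trees that are themselves nondecreasing. For a class $\mathcal G$, define
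$$R_n(\mathcal G)=\inf_{\hat f}\ \sup\ \mathbb E\|\mathcal T(\hat f-f_0)\|_Z .$$
The supremum is over models satisfying Assumptions 1 and 2, with $Z$ uniform on $\{-1,1\}^d$ and $g_0\in\mathcal G$. Table 1 summarizes our results.

**Table 1: Worst-Case Projected Error under Assumption 1**

| First stage | $g_0$ is one tree with $t\ge2$ leaves | $g_0\in\mathcal G_k$ |
|---|---|---|
| Unrestricted | $\Theta(1)$ | $\Theta(1)$ |
| Monotone in each instrument | $O(\sqrt{t\log(dn)/n})$ | $\Theta(\sqrt k/\log n)$ |
| Totally ordered | $O(\sqrt{t\log(dn)/n})$ | $O(\text{reduced-form error}+n^{-1/3})$ |

Notes: $\kappa$ is fixed, $Z$ is uniform on $\{-1,1\}^d$, $3\log n\le d\le e^{n^{1/4}}$, and $20k^2\le\log n$.

### 2.2 Previous Work

Classical NPIV lower bounds concern the strong metric (Hall and Horowitz, 2005; Chen and Reiß, 2011). Logarithmic rates arise there from severe ill-posedness, whereas ours appears already in the weak metric. Dikkala et al. (2020) obtain fast weak-metric rates given a small class that approximately contains every $\mathcal T(f-f_0)$. Bruns-Smith (2025) replaces this uniform requirement with his Assumption 5. We impose neither. To our knowledge, the minimax rate implied by shape restrictions and a tree-ensemble reduced form has not been studied.

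Chetverikov and Wilhelm (2017) combine a monotone structural function with a monotone scalar instrument to control ill-posedness. Lemma 1 rests on their observation that $\mathcal T$ preserves monotonicity. Assumption 2 is the distributional form of vector monotonicity (Mogstad et al., 2021; Goff, 2024). Yu (2026) combines vector monotonicity with positively associated instruments to sign the weights of an IV estimand. In Section 5.2 we use association to compare approximation errors.

Our lower bound uses random sign perturbations, a standard device in nonparametric testing (Ingster and Suslina, 2003). It is related to the detection threshold for many weak instruments in Mikusheva and Sun (2022). Here the perturbations must also preserve monotonicity and leave the reduced form unchanged.

## 3 A Lower Bound with a Known Reduced Form

Write $\theta(f)=f(1/2)-f(0)$ for the effect of moving between two treatment levels.

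**Theorem 1** (Lower Bound)**.** *Let $k$ be odd, let $p$ be an integer with $16k\le p\le d$, and set*
$$\eta=\frac1{24}\min\left\{\frac{\sqrt k}{p},\ \frac{2^{p/4}}{\sqrt n}\right\}.$$
*There is a finite family of models satisfying Assumptions 1 and 2, with $Z$ uniform on $\{-1,1\}^d$ and a common reduced form $g_0\in\mathcal G_k^\uparrow$, that has the following properties.*

1. *In each model, $D\in\{0,\frac12,1\}$ and $\|h\|_D\le(2/\eta)\|\mathcal Th\|_Z$ for every $h$.*
2. *For every estimator $\hat f$, there is a model in the family under which, with probability at least $0.46$,*
$$|\theta(\hat f)-\theta(f_0)|\ge\frac18\qquad\text{and}\qquad\|\mathcal T(\hat f-f_0)\|_Z\ge\frac\eta{14}.$$

*If Assumption 2 is dropped, the same holds with $g_0(z)=z_3/8$ and $\eta=\frac1{24}\min\{1,2^{p/4}/\sqrt n\}$.*

The estimator may know the family, and hence $g_0$. In the construction, each of $p$ instruments raises the treatment probabilities by about $\sqrt k/p$. This leaves room to add an arbitrary pattern of that size without violating monotonicity. We point the pattern in a direction that $f_0$ annihilates, so it does not appear in the reduced form. The pattern is needed to identify $f_0$, but it cannot be detected once $2^p\ge n^2$.

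**Example** (Stumps)**.** *For $k=1$, the reduced form is $(z_1+\dots+z_p)/(8p)$, an average of $p$ stumps. Take $n\ge208$ and $d=p=\lfloor3\log n\rfloor$, so that $\eta=1/(24p)$. Under Assumption 5, the ensemble bound in Section 5.4 of Bruns-Smith (2025) is $n^{-1/2}$ up to logarithms. Without it, Theorem 1 forces an error of at least $c/\log n$. If $p$ is instead held fixed, the constant multiplying $n^{-1/2}$ must be at least $c\,2^{p/4}$, which is exponential in the number of trees.*

**Remark 1** (Debiasing)**.** *The proof shows that $|\theta(h)|\le(2/\eta)\|\mathcal Th\|_Z$. Hence there is a debiasing function $q_0$ with $\theta(h)=\mathbb E[q_0(Z)h(D)]$ and $\|q_0\|_Z\le2/\eta$. In the example, the infeasible sample mean of $q_0(Z)Y$ has root mean squared error at most $144\log n/\sqrt n$. Yet no feasible estimator of $\theta(f_0)$ is uniformly consistent.*

**Remark 2** (Specification Tests)**.** *Removing the pattern gives a model in which the basis $(1,g_0)$ represents every $\mathcal Tf$ exactly. The law of the sample under that model is within total variation distance $0.04$ of its average law over our family. So no test, including the permutation test for Assumption 5, reliably separates the two situations.*

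## 4 A Spectral Basis of Instruments

Let $Z$ be uniform on $\{-1,1\}^d$. Write $z^i$ for $z$ with coordinate $i$ flipped, and let $\partial_iu(z)=z_i\,(u(z)-u(z^i))/2$. Under Assumptions 1 and 2, Lemma 1 gives
$$|\partial_i\mathcal T(f-f_0)|\le\kappa\,\partial_ig_0\qquad\text{for all } f\in\mathcal F \text{ and all } i. \tag{1}$$
The reduced form thus tells us which instruments can matter at each point. The answer varies with the point, so we choose interactions locally.

*Edge weights* are functions $w_i\ge0$ with $w_i(z)=w_i(z^i)$. They define a positive semidefinite Laplacian and its energy:
$$(L_wu)(z)=\sum_iw_i(z)\frac{u(z)-u(z^i)}2,\qquad \mathcal E_w(u)=\mathbb E[u\,L_wu]=\sum_i\mathbb E[w_i(\partial_iu)^2].$$
We penalize variation in the directions that the fitted reduced form ranks as unimportant.

**Algorithm 1: Two-Stage Estimation with Spectral Instruments**

1. **Input:** independent samples of sizes $n_1$ and $n_2$, and an integer $m\ge1$.
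2. **First stage:** fit a predictor $\hat g$ of $Y$ from $Z$ in the first sample.
3. Let $r_i(z)\in\{1,\dots,d\}$ be the rank of $|\partial_i\hat g(z)|$, from largest to smallest, with ties broken by index. Set
$$\gamma_i(z)=2\max\left\{0,\log\frac{r_i(z)}{2m}\right\},\qquad w_i(z)=\max\{\gamma_i(z),\gamma_i(z^i)\}.$$
4. Let $\phi=(\phi_1,\dots,\phi_N)$ be an $L_2(Z)$-orthonormal basis for the eigenspaces of $L_w$ with eigenvalue at most $m$.
5. **Second stage:** with $\hat{\mathbb E}$ the mean in the second sample, output
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\big\|\hat{\mathbb E}[\phi(Z)(Y-f(D))]\big\|_2 .$$

The second stage is the projected loss of 2SML, with the Gram matrix replaced by its population value. With constant weights, the basis would consist of low-degree interactions, as in Linial et al. (1993). With variable weights, the coordinate terms of $L_w$ do not commute and the spectrum has no closed form. The following inequality controls it.

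**Proposition 1** (Trace Inequality)**.** *For all edge weights $w$,*
$$\operatorname{tr}e^{-L_w}\le\mathbb E\prod_{i=1}^d\big(1+e^{-w_i(Z)}\big).$$

Equality holds when each $w_i$ is constant. The result is a many-factor relative of the inequality of Golden (1965) and Thompson (1965). Its proof uses the monotonicity of quantum relative entropy; see Sutter et al. (2017) for other links between that quantity and many-factor trace inequalities.

## 5 Theoretical Guarantees

### 5.1 Tree Ensembles

Define the total sensitivity of $g$ at $z$ beyond its $m$ most important instruments:
$$s_m(g;z)=\min_{|A|\le m}\ \sum_{i\notin A}|\partial_ig(z)|.$$

**Theorem 2** (Error Bound for Algorithm 1)**.** *Let Assumptions 1 and 2 hold with $Z$ uniform on $\{-1,1\}^d$, and let $g_0,\hat g\in\mathcal G_k$. Conditionally on the first sample,*
$$\mathbb E\|\mathcal T(\hat f-f_0)\|_Z\le\kappa\sqrt{\frac{2k\log d}{m}}\,\|\hat g-g_0\|_Z+6\sqrt{\frac{e^{5m}}{n_2}}+\frac{\sqrt2\,\kappa\,\|s_m(\hat g;\cdot)\|_Z}{m}.$$

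The first two terms are the reduced-form error and the cost of the basis, as in the guarantee for 2SML. The third takes the place of Assumption 5, and it depends on the data only through $\hat g$. For stumps, $s_m$ is the sum of the absolute slope coefficients after the largest $m$.

A depth-$k$ ensemble can have total sensitivity of order $k$ at some points. The next lemma shows that discarding the locally most important instruments brings the root mean square down to order $\sqrt k$.

**Lemma 2** (Sensitivity of Monotone Ensembles)**.** *Suppose that $g\in\mathcal G_k$ is nondecreasing and $m\ge2k^2$, or that $g\in\mathcal G_k^\uparrow$ and $m\ge2k$. Then $\|s_m(g;\cdot)\|_Z^2\le2k$.*

Together with Theorems 1 and 2, this gives the sharp rate.

**Theorem 3** (Minimax Rate)**.** *Let $3\log n\le d\le e^{n^{1/4}}$ and $k\ge1$. If $20k^2\le\log n$, then*
$$c\,\frac{\sqrt k}{\log n}\le R_n(\mathcal G_k)\le C\kappa\,\frac{\sqrt k}{\log n}.$$
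*The same bounds hold for $R_n(\mathcal G_k^\uparrow)$ under the weaker condition $20k\le\log n$. Both statements remain true if the estimator is given $g_0$.*

Exact knowledge of the reduced form therefore improves the minimax risk by at most a factor depending on $\kappa$. We have not optimized the numerical constants.

### 5.2 Single Trees and Ordered First Stages

We now allow continuous and dependent instruments with an unknown law. Suppose that the first sample produces a partition of $\mathcal Z$ into $t$ cells and a predictor $\hat g$ that is constant on each cell. Let $\hat f$ be the second-stage 2SML estimate over $\mathcal F$, with the cell indicators as the basis and no ridge penalty.

**Theorem 4** (2SML without Assumption 5)**.** *Let Assumption 1 hold, together with one of the following conditions.*

*(a) Assumption 2 holds, $\mathcal Z$ is a product set, the cells are axis-aligned boxes, and the coordinates of $Z$ are independent or affiliated.*

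*(b) For every $z,z'\in\mathcal Z$, one of the two conditional laws of $D$ stochastically dominates the other.*

*Then, conditionally on the first sample,*
$$\mathbb E\|\mathcal T(\hat f-f_0)\|_Z^2\le\kappa^2\|\hat g-g_0\|_Z^2+\frac{34\,t}{n_2}.$$

Here *affiliated* means that $Z$ has a density $\nu$ with respect to a product measure, and that $\nu(z\vee z')\nu(z\wedge z')\ge\nu(z)\nu(z')$.

**Example** (One Tree)**.** *Let $g_0$ be a tree with $t$ leaves on $d$ binary instruments. Split the sample evenly, and use least squares over trees with at most $t$ leaves and leaf values in $n^{-1}\mathbb Z$. There are at most $(4d(2n+1))^t$ such trees. For bounded data, least squares over a finite class $\mathcal A$ has expected squared error at most twice the best in the class plus $C(1+\log|\mathcal A|)/n$ (Györfi et al., 2002, Theorem 7.1). Under (a) or (b), the projected error is therefore $O(\kappa\sqrt{t\log(dn)/n})$.*

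**Example** (Any Predictor)**.** *Under (b), take any predictor $\tilde g$ with values in $[-1,1]$, and round it to the midpoints of $\lceil n_2^{1/3}\rceil$ equal bins. With the bins as cells, the root mean squared projected error is at most $\kappa\|\tilde g-g_0\|_Z+(\kappa+9)n_2^{-1/3}$. This is a quantitative version of the familiar link between Imbens–Angrist monotonicity and a scalar index (Vytlacil, 2002).*

## 6 Conclusion

Under our shape restrictions, the reduced form bounds the effect of each single instrument on every candidate structural function. This is enough to transfer the prediction error of one tree to NPIV when instruments are independent or affiliated. It does not determine how the instruments interact. An ensemble can fit the reduced form exactly while leaving those interactions unresolved, and in the setting of Theorem 3 the resulting cost is of order $\sqrt k/\log n$. A uniform polynomial rate for ensembles therefore needs a further restriction, such as a totally ordered first stage.

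We have not determined the sharp rate for ensembles with dependent or continuous instruments, or with covariates. It would also be useful to have a computationally efficient version of Algorithm 1.

## A Proof of Theorem 1

**The reduced form.** Write $k=2j+1$. Let $M(x)$ be the expected majority of $k$ independent signs with mean $x$. Put
$$\bar z=\frac1p\sum_{i\le p}z_i,\qquad G(z)=\frac{M(\bar z)}6,\qquad g_0=\frac34G .$$
The function $M(\bar z)$ is the average of $\operatorname{Maj}(z_{i_1},\dots,z_{i_k})$ over all $(i_1,\dots,i_k)\in\{1,\dots,p\}^k$. Hence $g_0\in\mathcal G_k^\uparrow$. Also $G$ is nondecreasing, $|G|\le1/6$ and $\mathbb EG=0$.

Define
$$B=\{z:\ z_1\ne z_2,\ |z_3+\dots+z_p|\le2\sqrt p\}.$$
By Chebyshev's inequality, the second condition has probability at least $3/4$, so $\mathbb P(B)\ge3/8$. We have
$$M'(x)=k\binom{2j}j4^{-j}(1-x^2)^j\ge\sqrt{k/2}\,(1-jx^2).$$
If an edge meets $B$, both endpoints satisfy $|\bar z|\le2/\sqrt p+2/p\le2.5/\sqrt p$. On this interval $M'\ge\sqrt k/2$, because $p\ge16k$. Therefore
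$$\partial_iG\ge\frac{\sqrt k}{12p}\ge2\eta\quad\text{on every edge in a direction } i\le p \text{ that meets } B. \tag{2}$$
At least three quarters of the edges in direction 1 meet $B$. Thus $\|G\|_Z\ge\mathbb E[Z_1G]=\mathbb E[\partial_1G]\ge\eta$.

**The models.** For $\sigma:\{-1,1\}^{p-2}\to\{-1,1\}$, set
$$\psi_\sigma(z)=\eta\,z_1\,\sigma(z_3,\dots,z_p)\,1_B(z).$$
Let $a^+=(1,-2)$ and $a^-=(-2,1)$. In the model $P_{\pm,\sigma}$, the treatment takes values in $\{0,\frac12,1\}$, with
$$\mathbb P(D\ge\tfrac12|Z)=\tfrac23+G+a_1^\pm\psi_\sigma,\qquad\mathbb P(D=1|Z)=\tfrac13+G+a_2^\pm\psi_\sigma .$$
All three point probabilities are positive, since $|G|\le1/6$ and $\eta\le1/24$. Given $Z$, let $Y\in\{-1,1\}$ have mean $g_0(Z)$ and be independent of $D$.

We have $|\partial_i\psi_\sigma|\le\eta$, and $\partial_i\psi_\sigma$ vanishes outside the edges in (2). So Assumption 2 holds.

Let $f^+$ and $f^-$ interpolate linearly between the following values at $0,\frac12,1$:
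$$f^+:\ \left(-\tfrac5{12},\tfrac1{12},\tfrac4{12}\right),\qquad f^-:\ \left(-\tfrac4{12},-\tfrac1{12},\tfrac5{12}\right).$$
Their slopes are $1$ and $1/2$, so both lie in $\mathcal F$. Their increment vectors $(\frac12,\frac14)$ and $(\frac14,\frac12)$ are orthogonal to $a^+$ and $a^-$ respectively. Substitution gives $\mathcal Tf^\pm=3G/4=g_0$ under $P_{\pm,\sigma}$. Thus $f^\pm$ is the structural function of that model, with $\theta(f^+)=1/2$ and $\theta(f^-)=1/4$.

**Separation.** Let $h$ have increments $y_1=h(\frac12)-h(0)$ and $y_2=h(1)-h(\frac12)$. Swapping $z_1$ and $z_2$ fixes $G$ and negates $\psi_\sigma$. Hence $1$, $G$ and $\psi_\sigma$ are orthogonal, and
$$\|\mathcal Th\|_Z^2=(\mathbb Eh(D))^2+(y_1+y_2)^2\|G\|_Z^2+(a^\pm\cdot y)^2\|\psi_\sigma\|_Z^2 .$$
Both squared norms on the right are at least $3\eta^2/8$. Moreover,
$$(y_1+y_2)^2+(y_1-2y_2)^2=y_1^2+y_2^2+(y_1-y_2)^2+3y_2^2,$$
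and the symmetric identity holds for $a^-$. It follows that
$$\|\mathcal Th\|_Z^2\ge(\mathbb Eh(D))^2+\tfrac38\eta^2(y_1^2+y_2^2). \tag{3}$$
Since $\operatorname{Var}h(D)\le(|y_1|+|y_2|)^2/4\le y_1^2+y_2^2$, part 1 follows. So does the bound in Remark 1, because $\theta(h)=y_1$.

**Indistinguishability.** Let $P_0$ be the model with $\psi_\sigma$ replaced by zero. Its three treatment probabilities are at least $1/6$, $1/3$ and $1/6$. Under $P_{\pm,\sigma}$ they change by $\psi_\sigma\cdot(-1,3,-2)$ or $\psi_\sigma\cdot(2,-3,1)$. Fix the sign, and let $\ell_\sigma=dP_{\pm,\sigma}/dP_0$. Then
$$\mathbb E_0[\ell_\sigma\ell_{\sigma'}]=1+\mathbb E[v\,\psi_\sigma\psi_{\sigma'}]=1+\sum_{x\in\{-1,1\}^{p-2}}\beta_x\sigma(x)\sigma'(x).$$
Here $v(z)$ does not depend on $\sigma,\sigma'$ and satisfies $0\le v\le6+27+24=57$. Consequently $0\le\beta_x\le114\,\eta^22^{-p}$.

Let $\bar P_\pm$ be the average of $P_{\pm,\sigma}^{\otimes n}$ over uniform $\sigma$. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$,
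$$1+\chi^2(\bar P_\pm,P_0^{\otimes n})=\mathbb E_{\sigma,\sigma'}\big(\mathbb E_0[\ell_\sigma\ell_{\sigma'}]\big)^n\le\exp\Big(\frac{n^2}2\sum_x\beta_x^2\Big)\le\exp\big(1625\,n^2\eta^42^{-p}\big).$$
Since $n^2\eta^42^{-p}\le24^{-4}$, the right side is below $1.005$. Each mixture is therefore within total variation distance $\frac12\sqrt{0.005}<0.04$ of $P_0^{\otimes n}$. This gives
$$\bar P_+\big(\theta(\hat f)\le\tfrac38\big)+\bar P_-\big(\theta(\hat f)>\tfrac38\big)\ge0.92 .$$
So under some model, $|\theta(\hat f)-\theta(f_0)|\ge1/8$ with probability at least $0.46$. On that event, (3) gives a projected error of at least $\sqrt{3/8}\,\eta/8\ge\eta/14$.

**Without Assumption 2.** Take $G(z)=z_3/6$. Inequality (2) was used only to verify Assumption 2 and to show $\|G\|_Z\ge\eta$. The latter now holds because $\|G\|_Z=1/6$. The rest of the argument is unchanged. □

## B Proof of Proposition 1

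For positive definite matrices of trace one, write $S(\rho)=-\operatorname{tr}\rho\log\rho$ and $\mathrm{KL}(\rho\|\rho')=\operatorname{tr}\rho(\log\rho-\log\rho')$. We use three standard facts.

- *Gibbs variational principle.* For symmetric $H$, we have $S(\rho)+\operatorname{tr}\rho H\le\log\operatorname{tr}e^H$, with equality at $\rho=e^H/\operatorname{tr}e^H$.
- *Golden–Thompson inequality.* For symmetric $H,H'$, we have $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$.
- *Monotonicity* (Lindblad, 1975). Applying the same completely positive trace-preserving map to both arguments cannot increase $\mathrm{KL}$.

View $L_w$ as a symmetric matrix indexed by the cube. Let $\rho=e^{-L_w}/\operatorname{tr}e^{-L_w}$. Let $\mu$ be the probability vector on its diagonal, with Shannon entropy $S(\mu)$.

For $A\subseteq[d]=\{1,\dots,d\}$, let $\Lambda_A$ set to zero the matrix entries $(z,z')$ with $z_A\ne z'_A$. This map is an average of conjugations by diagonal sign matrices, so it is completely positive and trace preserving. Also $\Lambda_A\Lambda_{A'}=\Lambda_{A\cup A'}$. For any positive definite $\omega$ of trace one, $\log\Lambda_A\omega$ is block diagonal, and hence
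$$\mathrm{KL}(\omega\|\Lambda_A\omega)=S(\Lambda_A\omega)-S(\omega).$$
We telescope this identity, and then apply $\Lambda_{\{i+1,\dots,d\}}$ to the $i$th term:
$$S(\mu)-S(\rho)=\sum_{i=1}^d\mathrm{KL}\big(\Lambda_{[i-1]}\rho\,\big\|\,\Lambda_{[i]}\rho\big)\ge\sum_{i=1}^d\mathrm{KL}\big(\Lambda_{[d]\setminus\{i\}}\rho\,\big\|\,\Lambda_{[d]}\rho\big). \tag{4}$$

The matrix $\Lambda_{[d]\setminus\{i\}}\rho$ has one $2\times2$ block for each edge $e=\{z,z^i\}$. Write this block as $\mu(e)\omega_e$, where $\mu(e)=\mu(z)+\mu(z^i)$ and $\operatorname{tr}\omega_e=1$. Let $\bar\omega_e$ be the diagonal part of $\omega_e$, and let $w_e=w_i(z)$. The right side of (4) equals $\sum_e\mu(e)\,\mathrm{KL}(\omega_e\|\bar\omega_e)$, where the sum is over all edges. Similarly,
$$\operatorname{tr}(L_w\rho)=\sum_e\mu(e)\,w_e\operatorname{tr}(Q\omega_e),\qquad Q=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

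Both diagonal entries of $e^{-w_eQ}$ equal $(1+e^{-w_e})/2$. The Gibbs principle and the Golden–Thompson inequality therefore give
$$-\mathrm{KL}(\omega_e\|\bar\omega_e)-w_e\operatorname{tr}(Q\omega_e)\le\log\operatorname{tr}e^{\log\bar\omega_e-w_eQ}\le\log\operatorname{tr}\big(\bar\omega_ee^{-w_eQ}\big)=\log\frac{1+e^{-w_e}}2 .$$
Multiply by $\mu(e)$, sum over edges, and use (4):
$$\begin{aligned}\log\operatorname{tr}e^{-L_w}&=S(\rho)-\operatorname{tr}(L_w\rho)\\&\le S(\mu)+\sum_z\mu(z)\sum_i\log\frac{1+e^{-w_i(z)}}2\\&\le\log\sum_z\prod_i\frac{1+e^{-w_i(z)}}2 .\end{aligned}$$
The last step is Jensen's inequality, and the final sum is the stated expectation. □

## C Proofs for Section 5.1

### C.1 Proof of Theorem 2

Put $u=\mathcal T(\hat f-f_0)$, and let $\Pi$ be the orthogonal projection onto the span of $\phi$.

**Size of the basis.** At every $z$,
$$\sum_ie^{-w_i(z)}\le2m+\sum_{r>2m}(2m/r)^2\le4m .$$
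Proposition 1 gives $Ne^{-m}\le\operatorname{tr}e^{-L_w}\le e^{4m}$, so $N\le e^{5m}$.

**Approximation error.** Fix $z$. Let $b_1\ge b_2\ge\cdots$ be the sorted values of $|\partial_i\hat g(z)|$, and write $s=s_m(\hat g;z)=\sum_{r>m}b_r$. For $r>2m$,
$$b_r\le\frac{s}{r-m}\le\frac{2s}r,\qquad2\log\frac r{2m}\le\frac r{em}.$$
Therefore
$$\sum_i\gamma_i(z)(\partial_i\hat g(z))^2\le\frac{2s}{em}\sum_{r>2m}b_r\le\frac{s^2}m .$$
We have $w_i(z)\le\gamma_i(z)+\gamma_i(z^i)$ and $\partial_i\hat g(z)=\partial_i\hat g(z^i)$. Averaging over $z$ yields
$$\mathcal E_w(\hat g)\le\frac2m\|s_m(\hat g;\cdot)\|_Z^2 .$$

Next, $w_i\le2\log d$, and $\hat g-g_0$ is a polynomial of degree at most $k$. Parseval's identity gives
$$\mathcal E_w(\hat g-g_0)\le2\log d\sum_i\|\partial_i(\hat g-g_0)\|_Z^2\le2k\log d\,\|\hat g-g_0\|_Z^2 .$$
By the definition of $\Pi$, by (1), and because $\mathcal E_w^{1/2}$ is a seminorm,
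$$\|u-\Pi u\|_Z\le\sqrt{\frac{\mathcal E_w(u)}m}\le\kappa\sqrt{\frac{\mathcal E_w(g_0)}m}\le\frac\kappa{\sqrt m}\Big(\mathcal E_w(\hat g-g_0)^{1/2}+\mathcal E_w(\hat g)^{1/2}\Big).$$
This gives the first and third terms of the theorem.

**Estimation error.** For a function $v(Y,D)$ bounded by one, let $V[v]=\|(\hat{\mathbb E}-\mathbb E)[\phi\,v]\|_2$. Orthonormality gives $\mathbb EV[v]^2\le N/n_2$. Every $f\in\mathcal F$ satisfies
$$f(D)=f(0)+\int_0^1f'(x)1\{D>x\}\,dx,\qquad|f(0)|\le1,\quad|f'|\le1. \tag{5}$$
So, uniformly over $\mathcal F$, the empirical and population moment vectors differ in norm by at most
$$W=V[Y]+V[1]+\int_0^1V[1\{D>x\}]\,dx,\qquad\mathbb EW\le3\sqrt{N/n_2}.$$
The population moment vector is zero at $f_0$ and has norm $\|\Pi u\|_Z$ at $\hat f$. Since $\hat f$ minimizes the empirical norm, $\|\Pi u\|_Z\le2W$. This gives the second term. □

### C.2 Proof of Lemma 2

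Write $g=\sum_\tau\lambda_\tau\tau$ as a convex combination of trees, chosen nondecreasing in the second case. Put $s(z)=\sum_i\partial_ig(z)$ and $s_m=s_m(g;\cdot)$. Every $\partial_ig$ is nonnegative, so $0\le s_m\le s$.

We first recall an argument of O'Donnell and Servedio (2007). Given the leaf of $\tau$ that $Z$ reaches, the unqueried coordinates have mean zero. Hence
$$\sum_i\mathbb E[\partial_i\tau]=\mathbb E\Big[\tau(Z)\sum_iZ_i\Big]=\mathbb E\Big[\tau(Z)\sum_{i\text{ queried}}Z_i\Big]\le\sqrt k .$$
The inequality holds because the last sum is a martingale with at most $k$ unit steps. A tree restricted to a subcube is again a tree of depth at most $k$. Thus, for every subcube $K$,
$$\mathbb E\Big[\sum_{i\text{ free in }K}\partial_ig(Z)\ \Big|\ Z\in K\Big]\le\sqrt k . \tag{6}$$
In particular, $\mathbb Es\le\sqrt k$.

We now estimate $s(z)$ from a few coordinates of $z$. Independently of $Z$, draw $\tau$ from $\lambda$ and draw $J$ uniformly from $\{1,\dots,k\}$. Put $X(z)=k\,\partial_i\tau(z)$, where $i$ is the $J$th coordinate that $\tau$ queries on $z$. If the path is shorter than $J$, put $X(z)=0$. Since $\partial_i\tau(z)=0$ for unqueried $i$, the mean of $X(z)$ over the draw is $s(z)$. Also $|X|\le k$.

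For a fixed draw, $X(z)$ can be computed from at most $2k$ adaptive queries, by following the paths of $z$ and $z^i$. Let $\bar X$ be the average of $R$ independent copies, where $2kR\le m$. For fixed draws, $\bar X$ is constant on the leaves of a decision tree of depth at most $m$. On each such leaf $K$,
$$s_m\le\sum_{i\text{ free in }K}\partial_ig,$$
so (6) gives $\mathbb E[s_m|Z\in K]\le\sqrt k$. Taking expectations over $Z$ and the draws,
$$\mathbb Es_m^2\le\mathbb E[s\,s_m]=\mathbb E[\bar Xs_m]\le\mathbb E[|\bar X|\,s_m]\le\sqrt k\,\mathbb E|\bar X| .$$

In the first case, take $R=k$. Then $\mathbb E|\bar X|\le\mathbb Es+\sqrt{k^2/R}\le2\sqrt k$. In the second case, take $R=1$. Then $X\ge0$, so $\mathbb E|X|=\mathbb Es\le\sqrt k$. □

### C.3 Proof of Theorem 3

**Lower bound.** Let $k'$ be the largest odd integer at most $k$, so that $k'\ge k/2$. Apply Theorem 1 with depth $k'$ and $p=\lfloor3\log n\rfloor$. Then $16k'\le p\le d$ and $2^{p/4}/\sqrt n\ge2^{-1/4}$. Hence $\eta=\sqrt{k'}/(24p)$, and the risk is at least $0.46\,\eta/14$. The family has a single reduced form, which lies in $\mathcal G_k^\uparrow\subseteq\mathcal G_k$. Revealing it therefore changes nothing.

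**Upper bound.** Run Algorithm 1 with $n_1,n_2\ge n/3$ and $m=\lfloor(\log n)/10\rfloor$. Then $m\ge(\log n)/20$, and $m$ satisfies the relevant condition of Lemma 2. Let $\hat g$ be the least squares fit over the nondecreasing members of $\mathcal G_k$, or over $\mathcal G_k^\uparrow$ in the second case. In both cases the class contains $g_0$.

The class $\mathcal G_k$ is the convex hull of at most $(2d)^{2^k}$ trees with leaf values $\pm1$. Its Rademacher complexity is therefore at most $C\sqrt{2^k\log(2d)/n}$. Symmetrization and contraction for the bounded squared loss (Wainwright, 2019, Chapters 4–5) give
$$\mathbb E\|\hat g-g_0\|_Z^2\le C\sqrt{2^k\log(2d)/n}.$$

We now bound the three terms in Theorem 2. Since $2k\le m$, $\log d\le n^{1/4}$ and $2^{k/4}\le n^{1/80}$, the first term has expectation at most
$$C\kappa\,n^{1/8}\cdot n^{1/80}\cdot n^{1/16-1/4}=C\kappa\,n^{-1/20}.$$
Since $e^{5m}\le\sqrt n$, the second term is at most $Cn^{-1/4}$. By Lemma 2, the third is at most $2\kappa\sqrt k/m$. The sum is at most $C\kappa\sqrt k/\log n$. □

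## D Proof of Theorem 4

Let $\Pi$ denote conditional expectation given the cell. Cells of probability zero can be ignored.

**Variation within cells.** Fix $f\in\mathcal F$, put $u=\mathcal T(f-f_0)$, and fix a cell $A$. We claim that
$$\operatorname{Var}(u|A)\le\kappa^2\operatorname{Var}(g_0|A). \tag{7}$$

In case (a), independence and affiliation are preserved by conditioning on a box. Under either property, any two bounded nondecreasing functions have nonnegative covariance (Harris, 1960; Karlin and Rinott, 1980). By Lemma 1, both $\kappa g_0+u$ and $\kappa g_0-u$ are nondecreasing. Their conditional covariance is $\kappa^2\operatorname{Var}(g_0|A)-\operatorname{Var}(u|A)$, which proves (7).

In case (b), Lemma 1 gives $|u(z)-u(z')|\le\kappa|g_0(z)-g_0(z')|$ for all pairs. Squaring and averaging over two independent draws from $A$ proves (7).

Averaging (7) over cells gives, for every $f\in\mathcal F$,
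$$\|u-\Pi u\|_Z\le\kappa\|g_0-\Pi g_0\|_Z\le\kappa\|g_0-\hat g\|_Z . \tag{8}$$

**Cell means.** Let $\pi_A$ and $\hat\pi_A$ be the population and sample frequencies of $A$. Let $e_A(f)$ and $\hat e_A(f)$ be the population and sample means of $Y-f(D)$ in $A$. The normalized projected loss equals $\sum_A\hat\pi_A\hat e_A(f)^2$ plus a term that does not depend on $f$. Sums weighted by $\hat\pi_A$ run over occupied cells.

Put $\xi_A=\sup_{f\in\mathcal F}|\hat e_A(f)-e_A(f)|$. By (5), $\xi_A$ is at most the absolute error in the cell mean of $Y$, plus the integral over $x$ of the absolute error in the cell mean of $1\{D>x\}$. Given a cell count $n_A\ge1$, Minkowski's inequality yields $\mathbb E[\xi_A^2|n_A]\le(1+\frac12)^2/n_A$. Hence $W^2=\sum_A\hat\pi_A\xi_A^2$ has mean at most $9t/(4n_2)$.

Since $e_A(f_0)=0$ and $\hat f$ minimizes the loss, $\sum_A\hat\pi_Ae_A(\hat f)^2\le4W^2$. Using $|e_A|\le2$,
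$$\|\Pi\mathcal T(\hat f-f_0)\|_Z^2=\sum_A\pi_Ae_A(\hat f)^2\le8W^2+4\sum_A\pi_A1\{\hat\pi_A<\pi_A/2\}.$$
Chebyshev's inequality gives $\mathbb P(\hat\pi_A<\pi_A/2)\le4/(n_2\pi_A)$. The right side therefore has mean at most $18t/n_2+16t/n_2$. Adding the square of (8) at $f=\hat f$ completes the proof. □
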